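# On the rigidity of cones without finite duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cone has property (B) of Shapiro and Nemirovski if dual linear conic problems over it have equal values whenever both are feasible. We prove rigidity theorems for this property, for cones $K$ over a convex body $C\subset\mathbb R^d$. If $C$ is the convex hull of finitely many points and $C^2$ submanifolds of codimension at least two, then (B) holds only when $K$ is polyhedral. If $C$ is the convex hull of a compact $C^2$ submanifold without boundary, then (B) holds exactly when the submanifold is finite or a hypersurface. Both statements fail in the class $C^{1,\alpha}$ for every $\alpha<1$. A facially exposed cone with property (B) has at most countably many faces of dimension greater than one. If $K$ is semialgebraic and both $K$ and its dual are facially exposed, then (B) holds exactly when $K$ is polyhedral or strictly convex.

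**Key words:** Linear conic problems, duality gap, exposed faces, convex hulls of manifolds.

## 1 Introduction

Let $K\subset\mathbb R^n$ be a closed convex cone, with dual cone $K^+$. Throughout the paper $K$ is pointed and has nonempty interior. For a linear subspace $M\subset\mathbb R^n$ consider, as in [13], the problems

(P) $\min\ \langle x,\overline x^*\rangle$ s.t. $x\in\overline x+M$, $x\in K$,

(D) $\max\ \langle \overline x,x^*\rangle$ s.t. $x^*\in M^\perp$, $\overline x^*-x^*\in K^+$,

with values $v_P$ and $v_D$. When both are feasible one may take $\overline x\in K$ and $\overline x^*\in K^+$, and then $0\le v_D\le v_P\le\langle\overline x,\overline x^*\rangle$. The cone has *property* (B) if $v_P=v_D$ for all such $M,\overline x,\overline x^*$. Since

$$v_P-v_D=\inf_{x\in(\overline x+M)\cap K}\langle x,\overline x^*\rangle+\inf_{y^*\in(\overline x^*+M^\perp)\cap K^+}\langle\overline x,y^*\rangle-\langle\overline x,\overline x^*\rangle, \tag{1}$$

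$K$ has (B) if and only if $K^+$ has (B).

Shapiro and Nemirovski [10] proved that only polyhedral cones have the stronger property (A), in which just one of the two problems is assumed feasible. They asked which cones have (B). Call $K$ *strictly convex* if its nontrivial faces (those other than $\{0\}$ and $K$) are rays. By [10, Props. 3, 4] and [13, Prop. 2], (B) holds if $K$ or $K^+$ is strictly convex, and also if $n\le3$. Moreover, a gap requires $2\le\dim M\le n-2$. Zălinescu [13] refuted both directions of Shapiro's conjecture that (B) is equivalent to the polyhedrality of all nontrivial faces. Tunçel and Wolkowicz [11] related gaps to the failure of strict complementarity in the homogeneous problems, and Pataki [5] described the semidefinite programs in two variables which have a gap.

Our aim is to show that, in large classes of cones, polyhedrality and strict convexity are the only reasons for (B). The main results are the following.

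- Suppose that a base of $K$ is the convex hull of finitely many points and $C^2$ submanifolds of codimension at least two. Then (A), (B) and polyhedrality are equivalent (Theorem 8). This extends the theorem of [10] from (A) to (B) for such cones, among them many moment cones (Corollary 11).
- A semialgebraic cone with (B) is polyhedral, or its base has an open piece of boundary with positive Gauss curvature (Theorem 8).
- For convex hulls of compact $C^2$ manifolds without boundary, (B) is decided by the dimensions alone (Corollary 9). This is false in the class $C^{1,\alpha}$, $\alpha<1$ (Proposition 12).
- A facially exposed cone with (B) has at most countably many faces of dimension at least two (Theorem 4). If it is semialgebraic and its dual is facially exposed too, then it is polyhedral or strictly convex (Theorem 5).

Whenever these results exclude (B), they give a gap for every value of $\dim M$ from $2$ to $n-2$.

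Semialgebraicity can be weakened. Fix an o-minimal structure on the real field and call its sets and maps *tame*. The reader may take "tame" to mean "semialgebraic". We use three facts from [2]:

- sets defined from tame sets by first-order formulas are tame;
- a tame set is a finite union of connected $C^2$ submanifolds, so it is finite if it is countable;
- tame maps do not increase dimension.

All submanifolds below are embedded and without boundary.

## 2 A sufficient condition for a duality gap

For $x\in K$ and $u^*\in K^+$ set

$$K_{u^*}:=K\cap\{u^*\}^\perp,\qquad K^+_x:=K^+\cap\{x\}^\perp .$$

These are the *exposed faces* of $K$ and $K^+$. A cone is *facially exposed* if it has no other faces.

Call $(x,u^*)\in K\times K^+$ *degenerate* if $\langle x,u^*\rangle=0$ and the faces $K_{u^*}$ and $K^+_x$ are not orthogonal to each other. We shall use (B) only through the following condition, which is symmetric in $K$ and $K^+$:

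(T) for every degenerate pair, $(K^+_x)^\perp\subset\operatorname{cl}(K_{u^*}+\mathbb Rx)$ and $(K_{u^*})^\perp\subset\operatorname{cl}(K^+_x+\mathbb Ru^*)$.

Tangent cones of a cone and of its faces are also compared in [8], for a different purpose. The construction in the next proof is an abstract form of the examples in [13, Sec. 4] and [5].

**Proposition 1** *If (T) fails, then $n\ge4$, and for every $m$ with $2\le m\le n-2$ there are $\overline x\in K$, $\overline x^*\in K^+$ and a subspace $M$ of dimension $m$ with $v_P>v_D$. In particular, (B) implies (T).*

*Proof.* By (1) we may assume that the first inclusion fails for a degenerate pair $(x,u^*)$. Take
$$z\in(K^+_x)^\perp\setminus\operatorname{cl}(K_{u^*}+\mathbb Rx).$$
Then $x\ne0$, because $(K^+)^\perp=\{0\}$. Also $u^*\neq0$, because $\operatorname{cl}(K+\mathbb Rx)=(K^+_x)^+$ contains $z$.

By separation there is $y^*\in(K_{u^*})^+$ with $\langle x,y^*\rangle=0$ and $\langle z,y^*\rangle=-1$. Choose $\overline x\in K_{u^*}$ and $\overline x^*\in K^+_x$ with $\langle\overline x,\overline x^*\rangle=1$, and put

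$$\lambda:=1+\langle\overline x,y^*\rangle\ge1,\qquad w^*:=\lambda\overline x^*-y^*.$$

Both $u^*$ and $\overline x^*$ lie in $K^+_x$, so they are orthogonal to $x$ and $z$. It follows that $\langle\overline x,w^*\rangle=1$, and that $x$ and $\overline x-z$ are orthogonal to $u^*$ and $w^*$. Pairing with $\overline x^*$ shows that $x,\overline x-z$ are linearly independent. Pairing with $\overline x$ shows the same for $u^*,w^*$. Hence $n\ge4$, and we can choose $M$ of dimension $m$ with

$$\operatorname{span}\{x,\overline x-z\}\subset M\subset\{u^*,w^*\}^\perp .$$

If $p$ is feasible for (P), then $p\in K_{u^*}$ and $\langle p,w^*\rangle=1$. Thus $\lambda\langle p,\overline x^*\rangle=1+\langle p,y^*\rangle\ge1$, and $v_P\ge1/\lambda$.

If $x^*$ is feasible for (D), then $\overline x^*-x^*\in K^+_x$, and so $\langle z,x^*\rangle=0$. Therefore $\langle\overline x,x^*\rangle=\langle\overline x-z,x^*\rangle=0$, and $v_D=0$. □

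Properties (B) and (T) are invariant under linear isomorphisms. So we may write

$$K=K_C:=\mathbb R_+(C\times\{1\}),$$

where $d=n-1$ and $C\subset\mathbb R^d$ is a *convex body*, that is, a compact convex set with nonempty interior.

For $u\in\mathbb R^d$ let $C_u$ be the exposed face of $C$ on which $\langle\cdot,u\rangle$ is maximal. For $a\in C$ let $N(a):=\{u\mid a\in C_u\}$ be the normal cone. The nonzero exposed faces of $K$ are the cones $\mathbb R_+(C_u\times\{1\})$, and

$$K^+_{(a,1)}=\{(-u,\langle a,u\rangle)\mid u\in N(a)\}. \tag{2}$$

We call $C$ *smooth* if $N(a)$ is a ray for every $a\in\operatorname{bd}C$. In this case $K^+$ is strictly convex by (2), and so $K$ has (B).

**Corollary 2** *Let $K_C$ satisfy (T), let $F$ be an exposed face of $C$, and let $a\in F$. If $a$ belongs to an exposed face which does not contain $F$, then*
$$N(a)^\perp\subset\operatorname{cl}\mathbb R_+(F-a).$$

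*Proof.* Let $F=C_u$, $a\in C_v$ and $b\in F\setminus C_v$. Put $x:=(a,1)$ and $u^*:=(-u,\langle a,u\rangle)$. The vectors $(b,1)\in K_{u^*}$ and $(-v,\langle a,v\rangle)\in K^+_x$ have positive scalar product, so $(x,u^*)$ is degenerate.

For $z\in N(a)^\perp$, (2) and (T) give $(z,0)\in\operatorname{cl}(K_{u^*}+\mathbb Rx)$. Now apply the linear map $(y,t)\mapsto y-ta$. □

## 3 The faces of cones having property (B)

We write $\operatorname{rbd}$ for the relative boundary and $\mathcal H^r$ for the $r$-dimensional Hausdorff measure. A nontrivial face of a cone will be called *large* if its dimension is at least two.

We need a theorem of Anderson and Klee ([1]; see also [9, Sec. 2.2]). For a convex body $C\subset\mathbb R^d$ and $0\le r\le d-1$, the set

$$S_r:=\{a\in\operatorname{bd}C\mid\dim N(a)^\perp\le r\}$$

is covered by countably many compact sets of finite $\mathcal H^r$ measure.

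**Proposition 3** *Let $K$ satisfy (T). There are at most countably many large exposed faces $F$ of $K$ such that every point of $\operatorname{rbd}F$ lies in an exposed face not containing $F$.*

*Proof.* Write $K=K_C$ and fix $k$ with $1\le k\le d-1$. It suffices to count the exposed faces $F$ of $C$ of dimension $k$ which have the stated property.

For $a\in\operatorname{rbd}F$, the cone $\operatorname{cl}\mathbb R_+(F-a)$ lies in a half-space of the $k$-dimensional space $\operatorname{aff}F-a$. Corollary 2 therefore gives $\dim N(a)^\perp\le k-1$. Thus $\operatorname{rbd}F\subset S_{k-1}$.

Let $\mu$ be the restriction of $\mathcal H^{k-1}$ to the union of the compact sets covering $S_{k-1}$. It is a $\sigma$-finite Borel measure which does not depend on $F$. Consider the Borel set

$$\Delta_F:=\{(a_0,\dots,a_k)\in(\operatorname{rbd}F)^{k+1}\mid a_0,\dots,a_k\text{ are affinely independent}\}.$$

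Radial projection from a relative interior point is a Lipschitz homeomorphism of $\operatorname{rbd}F$ onto a $(k-1)$-sphere. Hence every nonempty relatively open subset of $\operatorname{rbd}F$ has positive $\mu$ measure. This applies to $\operatorname{rbd}F\setminus L$ for every affine subspace $L$ of dimension less than $k$. Choosing $a_0,\dots,a_k$ successively, we get from Fubini's theorem that $\mu^{\otimes(k+1)}(\Delta_F)>0$.

Any element of $\Delta_F$ determines $F=C\cap\operatorname{aff}\{a_0,\dots,a_k\}$, so the sets $\Delta_F$ are pairwise disjoint. A $\sigma$-finite measure admits at most countably many disjoint sets of positive measure. □

**Theorem 4** *Let $K$ be facially exposed and have property (B), or merely (T). Then $K$ has at most countably many large faces. If $K$ is also tame, it has finitely many.*

*Proof.* Every relative boundary point of a face lies in a smaller face, which is exposed by assumption. So Proposition 3 applies to all large faces.

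If $K$ is tame, the orthogonal projectors onto the spans of the large faces $K_{u^*}$ form a tame set of matrices. It is countable, hence finite. A face is determined by its span. □

Hyperbolicity cones, and in particular spectrahedral cones, are semialgebraic and facially exposed [6]. So every such cone $K$ with infinitely many large faces admits a finite positive duality gap.

**Theorem 5** *Let $K$ be tame, and let $K$ and $K^+$ be facially exposed. Then $K$ has property (B) if and only if it is polyhedral or strictly convex.*

*Proof.* The sufficiency is known. Assume that (T) holds and that $K$ has a large face, so that $n\ge3$. We prove that $K$ is polyhedral. By Theorem 4, each of $K$ and $K^+$ has finitely many large faces.

*Step 1: every large face $F$ of $K$ is polyhedral, and $\dim K^+_x=n-1$ for each extreme ray $\mathbb R_+x$ of $F$.*

Write $F=K_{u^*}$ and $\mathbb R_+x=K_{v^*}$. The vectors $u^*,v^*\in K^+_x$ are linearly independent, because $u^*\ne0$ vanishes on $F$ and $v^*$ does not. So $K^+_x$ is a large face of $K^+$. It determines the ray $\mathbb R_+x=K\cap(K^+_x)^\perp$. Therefore $F$ has finitely many extreme rays and is polyhedral.

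Consequently $F+\mathbb Rx$ is closed. Its lineality space is $\mathbb Rx$, since $\mathbb R_+x$ is extreme. The pair $(x,u^*)$ is degenerate, and so (T) gives $(K^+_x)^\perp=\mathbb Rx$.

By symmetry, the large faces of $K^+$ are polyhedral too.

*Step 2: a polyhedral cone containing $K$.*

Let $\mathcal E$ be the set of extreme rays of the large faces of $K$. Let $Q\subset K^+$ be the sum of the large faces of $K^+$. Then $Q$ and $P:=Q^+\supset K$ are polyhedral.

For $\mathbb R_+x\in\mathcal E$, the cone $Q\cap\{x\}^\perp=K^+_x$ has dimension $n-1$. As $\mathcal E$ has at least two elements, $Q$ has dimension $n$. Hence $P$ is pointed, and every element of $\mathcal E$ is an extreme ray of $P$.

*Step 3: $P=K$.*

Let $H$ be a two-dimensional face of $P$ containing a ray $\mathbb R_+x\in\mathcal E$. The conjugate face $G:=Q\cap H^\perp$ has dimension $n-2\geq1$. It is a face of $K^+_x$, hence of $K^+$. So $G=K^+_y$ for some $y\in K$, and $y\notin\mathbb Rx$ because $G$ does not contain $K^+_x$.

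Thus $K\cap G^\perp=K\cap\operatorname{span}H$ is a two-dimensional face of $K$ contained in $H$. Its two extreme rays belong to $\mathcal E$. They are extreme rays of $P$, so they are the two extreme rays of $H$.

We have shown that every extreme ray of $P$ adjacent to an element of $\mathcal E$ belongs to $\mathcal E$. The graph of a polytope is connected, so $\mathcal E$ contains all extreme rays of $P$. Hence $P\subset K$. □

Theorem 5 applies to all homogeneous cones, because they and their duals are hyperbolicity cones [3].

Problem 7 of [13] asks whether (B) holds when all nontrivial faces of $K$ and $K^+$ are polyhedral. An affirmative answer is stated in the preprint [4, Th. 5]. Since that statement is incompatible with our results, we give an example which can be checked independently of them.

**Example 6** Let
$$K:=\{(x_1,x_2,x_3,t)\mid x_i\ge0,\ |t|^3\le x_1x_2x_3\}.$$
By the inequality of the arithmetic and geometric means,
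$$K^+=\{(y_1,y_2,y_3,s)\mid y_i\ge0,\ |s|^3\le27y_1y_2y_3\}.$$
The boundary of each cone lies in two irreducible cubic hypersurfaces, so it contains no open piece of a hyperplane. All nontrivial faces thus have dimension at most two, and are polyhedral.

Take $\overline x=\overline x^*=(0,1,0,0)$ and $M=\{x_1=0,\ x_2+t=0\}$. Feasibility in (P) forces $t=0$, so $v_P=1$. Feasibility of $(\alpha,\beta,0,\beta)\in M^\perp$ in (D) forces $\beta=0$, so $v_D=0$.

The argument in [4, Th. 2] applies the formula for the dual of an intersection of closed cones to a cone of feasible directions, which need not be closed.

## 4 Cones generated by manifolds

In this section no cone is assumed to be facially exposed. We denote by $\operatorname{ext}C$ the set of extreme points of the convex body $C\subset\mathbb R^d$. A point $a\in\operatorname{bd}C$ is *round* if near $a$ the boundary of $C$ is a $C^2$ hypersurface with positive Gauss curvature.

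By compactness, for every open set $V$,

$$C_u\subset V\ \Longrightarrow\ C_{u'}\subset V\text{ for all }u'\text{ near }u. \tag{3}$$

We also use Brouwer's invariance of domain: a continuous injection between topological manifolds of the same dimension is open.

**Theorem 7** *Let $K_C$ have property (B), or merely (T). Let $\Sigma\subset C$ be a $C^2$ submanifold of $\mathbb R^d$ of dimension $\delta\ge1$, and let $V$ be an open set with*
$$\emptyset\ne V\cap\operatorname{ext}C\subset\Sigma .$$
*Then $\delta=d-1$ and $V$ contains a round point.*

*Proof.* We have $\delta\le d-1$, since $\Sigma\subset C$ meets $\operatorname{bd}C$.

*Step 1: an open piece of $\Sigma$ consists of exposed points.*

Exposed points are dense in $\operatorname{ext}C$ by Straszewicz's theorem [7, Th. 18.6]. So $C_{u_1}$ is a point of $V$ for some $u_1$. For small $\varepsilon>0$, a maximizer $a_0$ of $\langle y,u_1\rangle+\varepsilon\|y\|^2$ over $C$ lies in $V$. It is extreme because this function is strictly convex, and so $a_0\in\Sigma$. With $u_0:=u_1+2\varepsilon a_0$ we have

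$$\langle y-a_0,u_0\rangle\le-\varepsilon\|y-a_0\|^2\qquad\forall y\in C. \tag{4}$$

After a rigid motion and a shrinking of $V$, we may assume that $a_0=0$, that $V=D\times D'\subset\mathbb R^\delta\times\mathbb R^{d-\delta}$ is a product of open balls centered at $0$, and that

$$\Sigma\cap V=\gamma(D),\qquad\gamma(s):=(s,g(s)),$$

where $g$ is $C^2$, $g(0)=0$ and $g'(0)=0$. Put

$$u(s,\nu):=(-g'(s)^{T}\nu,\ \nu)\qquad(s\in D,\ \nu\in\mathbb R^{d-\delta}).$$

Since $\gamma(D)\subset C$, every normal to $C$ at $\gamma(s)$ is orthogonal to the tangent space of $\Sigma$ there. Thus

$$N(\gamma(s))\subset\{u(s,\nu)\mid\nu\in\mathbb R^{d-\delta}\},\qquad\partial_1\gamma(s)\in N(\gamma(s))^\perp. \tag{5}$$

In particular $u_0=(0,\nu_0)$ for some $\nu_0$. By (4), the Hessian of $\varphi:=\langle g,\nu_0\rangle$ is negative definite at $0$. Shrink $D$ so that it is negative definite on $D$.

For $s$ near $0$, the face $C_{u(s,\nu_0)}$ lies in $V$ by (3) and (4). So its extreme points lie in $\gamma(D)$. The function
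$$t\mapsto\langle\gamma(t),u(s,\nu_0)\rangle=\varphi(t)-\langle t,\nabla\varphi(s)\rangle$$
has $s$ as its only maximizer on $D$. Shrinking $D$ once more, we get

$$C_{u(s,\nu_0)}=\{\gamma(s)\}\quad\forall s\in D,\qquad V\cap\operatorname{ext}C=\gamma(D). \tag{6}$$

If $\delta=d-1$, then $\gamma(D)$ is open in $\operatorname{bd}C$ by invariance of domain, and $a_0$ is round. From now on we assume $\delta\le d-2$ and derive a contradiction.

*Step 2: every exposed face $F$ of $C$ contained in $V$ is a singleton.*

The first coordinate attains its maximum over $F$ at an extreme point of $F$, which is $\gamma(s)$ for some $s\in D$. Suppose $F\ne\{\gamma(s)\}$. By (6), $\{\gamma(s)\}$ is an exposed face not containing $F$. Corollary 2 and (5) give
$$\partial_1\gamma(s)\in\operatorname{cl}\mathbb R_+(F-\gamma(s)).$$
This is impossible: the first coordinate of $\partial_1\gamma(s)$ is $1$, while the first coordinate is nonpositive on the set on the right.

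*Step 3: if $s\in D$ and $C_{u(s,\nu)}=\{\gamma(s)\}$, then $u(s,\nu')\in N(\gamma(s))$ for all $\nu'$ near $\nu$.*

By (3) and Step 2, there are an open neighborhood $U\subset\mathbb R^d$ of $u(s,\nu)$ and a map $\sigma:U\to D$ with $C_{u'}=\{\gamma(\sigma(u'))\}$ for $u'\in U$. The map $\sigma$ is continuous, again by (3).

For $u'=(p',\nu')\in U$, (5) gives $u'=u(\sigma(u'),\nu')$. Hence the continuous map
$$\Psi:U\to\mathbb R^d,\qquad\Psi(u'):=(\sigma(u'),\nu'),$$
is injective. By invariance of domain, $\Psi(U)$ is a neighborhood of $(s,\nu)$. So for $\nu'$ near $\nu$ there is $u'\in U$ with $\Psi(u')=(s,\nu')$. Then $u(s,\nu')=u'\in N(\gamma(s))$, as claimed.

Taking $\nu=\nu_0$ and using (5), we get $\dim N(\gamma(s))=d-\delta\ge2$. Step 3 also shows that

$$u\in\operatorname{rbd}N(\gamma(s))\ \Longrightarrow\ C_u\ne\{\gamma(s)\}. \tag{7}$$

*Step 4: the contradiction.*

By (2), $G_s:=K^+_{(\gamma(s),1)}$ is a large exposed face of $K^+$, linearly isomorphic to $N(\gamma(s))$. By (6), $u(s,\nu_0)$ is normal to $C$ only at $\gamma(s)$. Therefore

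$$G_s\not\subset K^+_{(b,1)}\qquad\forall b\in C\setminus\{\gamma(s)\}. \tag{8}$$

In particular the faces $G_s$, $s\in D$, are pairwise distinct.

By (7), each point of $\operatorname{rbd}G_s$ lies in $K^+_{(b,1)}$ for some $b\in C\setminus\{\gamma(s)\}$. By (8), this exposed face does not contain $G_s$. Since $K^+$ satisfies (T), Proposition 3 says that there are at most countably many faces $G_s$. But $D$ is uncountable. □

We now pass to the global statement.

**Theorem 8** *Let $C\subset\mathbb R^d$ be a convex body. Assume that*
$$\operatorname{ext}C\subset A_0\cup\bigcup_i\Sigma_i\subset C,$$
*where $A_0$ is finite and the $\Sigma_i$ are at most countably many $C^2$ submanifolds of positive dimension. (Every tame convex body admits such a representation.)*

(a) *If $K_C$ has property (B), then every extreme point outside $A_0$ is a limit of round points.*

(b) *If $\dim\Sigma_i\le d-2$ for all $i$, then $K_C$ has property (B) if and only if it is polyhedral. In this case $\operatorname{ext}C\subset A_0$.*

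*Proof.* If $C$ is tame, so is $\operatorname{ext}C$, which gives the assertion in parentheses. Polyhedral cones have (B). So it remains to draw the conclusions from (T).

In case (a) let $R$ be the closure of the set of round points. In case (b) let $R:=\emptyset$. Suppose that
$$Z:=\operatorname{ext}C\setminus(A_0\cup R)$$
is nonempty. The set $\operatorname{ext}C$ is a $G_\delta$ in $\mathbb R^d$, hence so is $Z$, and $Z$ is a Baire space. Each $\Sigma_i$ is a countable union of compact sets. By Baire's theorem, one of these compact sets contains a nonempty relatively open subset of $Z$.

Thus there are an index $i$ and an open set $V$, disjoint from $A_0\cup R$, with $\emptyset\ne V\cap\operatorname{ext}C\subset\Sigma_i$. In both cases this contradicts Theorem 7. Hence $Z=\emptyset$. □

**Corollary 9** *Let $\Sigma\subset\mathbb R^d$ be a compact $C^2$ submanifold of dimension $\delta$ with $\operatorname{aff}\Sigma=\mathbb R^d$, and let $C:=\operatorname{conv}\Sigma$. Then $K_C$ has property (B) if and only if $\delta\in\{0,d-1\}$.*

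*Proof.* For $\delta=0$ the cone is polyhedral. For $1\le\delta\le d-2$, (B) fails by Theorem 8(b) with $A_0=\emptyset$.

Let $\delta=d-1$ and $a\in\operatorname{bd}C$. Write $a$ as a convex combination of points of $\Sigma$ with positive weights, and let $b$ be one of these points. Then $N(a)\subset N(b)$. The cone $N(b)$ is pointed and lies in the normal line of $\Sigma$ at $b$. So $C$ is smooth, and (B) holds. □

**Corollary 10** *Let the convex body $C$ be the convex hull of an orbit of a compact linear group, regarded in its affine hull. Then $K_C$ has property (B) if and only if $C$ is a polytope or an ellipsoid.*

*Proof.* The orbit is a compact $C^\infty$ submanifold. For an invariant scalar product it lies in a sphere of its affine hull. If its dimension is $d-1\ge1$, it is open and closed in that sphere, hence equal to it. Apply Corollary 9. □

**Corollary 11** *Let $S$ be a nonempty compact tame set. Let $W$ be a finite-dimensional space of continuous tame functions on $S$ which contains the constants and satisfies $\dim W\ge\dim S+3$. Then the cone of nonnegative functions in $W$, and its dual moment cone, have property (B) if and only if they are polyhedral.*

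*Proof.* Take a basis $f_1,\dots,f_d,1$ of $W$ and put $A:=(f_1,\dots,f_d)(S)$. Then $C:=\operatorname{conv}A$ is a convex body, and the two cones are $(K_C)^+$ and $K_C$. The set $A$ is tame and $\dim A\le\dim S\le d-2$. Apply Theorem 8(b). □

Only (T) was used in the necessity parts of Sections 3 and 4. By Proposition 1, every cone for which these results exclude (B) has gaps with $\dim M=m$ for all $2\le m\le n-2$.

## 5 Counter-examples to possible extensions

We first show that $C^2$ cannot be replaced by $C^{1,\alpha}$, $\alpha<1$, in Theorems 7 and 8 or in Corollary 9. The use of Baire category is suggested by Wieacker's theorem [12] that the convex hull of a typical compact set is smooth.

**Proposition 12** *Let $\Sigma\subset\mathbb R^d$ be a compact $C^\infty$ submanifold of positive dimension with $\operatorname{aff}\Sigma=\mathbb R^d$. There is an embedding $f:\Sigma\to\mathbb R^d$, of class $C^{1,\alpha}$ for every $\alpha<1$, such that $C:=\operatorname{conv}f(\Sigma)$ is a smooth convex body. In particular, $K_C$ has property (B) and is not polyhedral.*

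*Proof.* Let $\mathcal X$ be the closure of $C^\infty(\Sigma,\mathbb R^d)$ in the Fréchet space $\bigcap_{0<\alpha<1}C^{1,\alpha}(\Sigma,\mathbb R^d)$. The embeddings whose image affinely spans $\mathbb R^d$ form a nonempty open set $\mathcal U\subset\mathcal X$.

Let $\mathcal F_k$ be the set of $f\in\mathcal U$ for which $\operatorname{conv}f(\Sigma)$ has, at some boundary point, two unit normals at distance at least $1/k$. By compactness, $\mathcal F_k$ is closed in $\mathcal U$. By Baire's theorem, it suffices to approximate each $C^\infty$ map $f\in\mathcal U$ by elements of $\mathcal U\setminus\mathcal F_k$.

Fix $\eta>0$ with $4\sqrt\eta<1/k$. Choose unit vectors $v_1,\dots,v_q$ such that $\max_j\langle v_j,u\rangle\ge1-\eta$ for every unit vector $u$.

For small $\rho>0$, take a maximal $\rho$-separated set $\{t_i\}$ in $\Sigma$ for the geodesic distance. On a geodesic issuing from $t_i$, take points $t_{ij}$ at distance $j\rho/(4q)$ from $t_i$, for $1\le j\le q$. The open balls of radius $\rho/(8q)$ around the $t_{ij}$ are pairwise disjoint. Take $C^\infty$ functions $\chi_{ij}:\Sigma\to[0,1]$, supported in these balls, with $\chi_{ij}(t_{ij})=1$ and with derivatives of order $l\le2$ bounded by $c\rho^{-l}$. Here $c$ does not depend on $\rho$, $i$ or $j$. Set

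$$r:=\rho^2\log(1/\rho),\qquad f_\rho:=f+r\sum_{i,j}\chi_{ij}v_j .$$

Then $\|f_\rho-f\|_{C^{1,\alpha}}=O(r\rho^{-1-\alpha})\to0$ as $\rho\to0$, for every $\alpha<1$. So $f_\rho\to f$ in $\mathcal X$.

Let $h$ and $h_\rho$ be the support functions of $C_0:=\operatorname{conv}f(\Sigma)$ and $C_\rho:=\operatorname{conv}f_\rho(\Sigma)$. For a unit vector $u$, let $t$ maximize $\langle f,u\rangle$ over $\Sigma$. Since $t$ is a critical point,
$$\langle f(t'),u\rangle\ge h(u)-c'\operatorname{dist}(t,t')^2\qquad\forall t'\in\Sigma,$$
where $c'$ depends only on $f$. Choose $i$ with $\operatorname{dist}(t,t_i)\le\rho$ and $j$ with $\langle v_j,u\rangle\ge1-\eta$. Evaluating $f_\rho$ at $t_{ij}$ gives, for small $\rho$ and uniformly in $u$,

$$h_\rho(u)\ge h(u)-4c'\rho^2+r(1-\eta)\ge h(u)+r(1-2\eta). \tag{9}$$

Let $y\in\operatorname{bd}C_\rho$. Since $\|f_\rho-f\|_\infty\le r$, we can write $y=a+rw$ with $a\in C_0$ and $\|w\|\le1$. For any unit normal $u$ at $y$, (9) gives $\langle w,u\rangle\ge1-2\eta$, whence $\|u-w\|\le2\sqrt\eta$. So any two unit normals at $y$ differ by less than $1/k$, and $f_\rho\notin\mathcal F_k$. □

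Two elementary examples concern Section 3.

- The sum of a segment and a ball in $\mathbb R^3$ is smooth and has uncountably many edges. So facial exposedness is needed in Theorem 4.
- The closed convex hull of the points $(\cos\frac1j,\pm\sin\frac1j)$, $j\ge1$, generates a cone in $\mathbb R^3$ with infinitely many large faces. This cone and its dual are facially exposed, and (B) holds because $n=3$. So tameness is needed in Theorem 5 and for the finiteness in Theorem 4.

Finally, we show that Theorem 5 fails, even for hyperbolicity cones of large dimension, if only $K$ is assumed facially exposed. Let $e_j$ be the elementary symmetric polynomials, and for $2\le k\le n$ let

$$\Gamma^n_k:=\{x\in\mathbb R^n\mid e_1(x)\ge0,\dots,e_k(x)\ge0\}.$$

These are Renegar's derivative relaxations of $\mathbb R^n_+$. They are pointed hyperbolicity cones, and their interiors are given by the corresponding strict inequalities. By [6, Prop. 24], every nontrivial face of $\Gamma^n_k$ is a ray or a coordinate face $\mathbb R^I_+$ of the orthant. In the latter case $|I|\le k-1$.

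For $3\le k\le n-1$, the boundary of $\Gamma^n_k$ contains a two-dimensional coordinate face but no face of dimension $n-1$. So $\Gamma^n_k$ is neither strictly convex nor polyhedral.

**Proposition 13** *The cone $\Gamma^n_k$ has property (B) for all $2\le k\le n$.*

*Proof.* Suppose that $v_P>v_D$ for some data over $K=\Gamma^n_k$, with $k$ as small as possible. Then $\langle\overline x,\overline x^*\rangle>0$, and neither problem is strictly feasible [13, Prop. 2(b)]. Separation gives

$$0\ne u^*\in M^\perp\cap K^+,\qquad 0\ne x\in M\cap K,\qquad\langle\overline x,u^*\rangle=\langle x,\overline x^*\rangle=0 .$$

The face $K_{u^*}$ contains the linearly independent vectors $x$ and $\overline x$. So $K_{u^*}=\mathbb R^I_+$ with $|I|\le k-1$. The support $J$ of $x$ is a proper subset of $I$, since otherwise $\overline x^*$ would vanish on $K_{u^*}$. Put $l:=k-|J|$, so that $2\le l<k$.

Let $\pi$ delete the coordinates in $J$, and let $\Gamma:=\Gamma^{n-|J|}_l$. We claim that

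$$\operatorname{cl}(K+\mathbb Rx)=\pi^{-1}(\Gamma). \tag{10}$$

Consider $e_j(y+tx)$ as a polynomial in $t$. For $j\le|J|$ it has positive leading coefficient. For $j>|J|$ it has degree at most $|J|$, and the coefficient of $t^{|J|}$ is $e_{j-|J|}(\pi y)\prod_{i\in J}x_i$.

If $y\in K$, then $y+tx\in K$ for all $t\geq0$, and so $\pi y\in\Gamma$. Conversely, if $\pi y\in\operatorname{int}\Gamma$, then $y+tx\in K$ for large $t$. This proves (10).

Replace $K$ by $\widetilde K:=\pi^{-1}(\Gamma)$ in (P) and (D). By (10), $\widetilde K^+=K^+_x$. Since $\overline x^*+M^\perp\subset\{x\}^\perp$, the dual feasible set does not change.

The new primal feasible set lies in $\widetilde K\cap\{u^*\}^\perp=\pi^{-1}(F)$, where $F$ is a nontrivial face of $\Gamma$ containing $\mathbb R_+^{I\setminus J}$. If $F$ is a ray, it equals $\mathbb R_+^{I\setminus J}$. If $F=\mathbb R^{I'}_+$, then $u^*$ vanishes on the unit vectors indexed by $I'$, so $I'\subset I$, and again $F=\mathbb R_+^{I\setminus J}$. Hence
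$$\pi^{-1}(F)=K_{u^*}+\mathbb Rx.$$
As $x\in M$ and $\langle x,\overline x^*\rangle=0$, the value $v_P$ does not change either.

Every element of $\widetilde K^+$ vanishes on the coordinates in $J$. So the problems over $\widetilde K$ have the same values as the problems over $\Gamma$ with data $\pi M$, $\pi\overline x$, $\pi\overline x^*$. These have a gap, contrary to the minimality of $k$. □

Corollary 9 and Proposition 12 leave one borderline case, which we do not settle.

**Problem 14** Let $\Sigma\subset\mathbb R^d$ be a compact $C^{1,1}$ submanifold with $\operatorname{aff}\Sigma=\mathbb R^d$ and $1\le\dim\Sigma\le d-2$. Must the cone over $\operatorname{conv}\Sigma$ admit a finite positive duality gap?
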